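# Sharp Bounds on the Number of Support Vector Sets in Regression Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leave-one-out (loo) bounds for support vector regression (SVR) change their formula whenever the set of support vectors changes, and $l$ training vectors allow exponentially many such sets. We prove that noise in the targets alone leaves few of them. For L2-SVR with arbitrary inputs, a bounded kernel, and $k$ smoothly varying parameters, the expected number of sets is $O((l\sqrt{1+C})^k)$, where $C$ is the largest cost. Neither the exponent of $l$ nor that of $C$ can be lowered. In particular, solution paths have linear expected length, and the span bound can be minimized exactly over the tube width in $O(l^3)$ expected operations.

## 1 Introduction

The accuracy of support vector regression depends on a cost $C$, a tube width $\epsilon$, and the parameters of the kernel. Chang and Lin (2005) select them by minimizing loo bounds. These bounds are explicit while the support vectors stay the same, but may have a kink or a jump when they change. Thus the difficulty of the search depends on how many sets of support vectors occur. This paper determines the order of that number.

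For inputs $\mathbf{x}_1,\ldots,\mathbf{x}_l\in R^n$, $l\ge2$, and targets $\mathbf{y}\in R^l$, L2-SVR is the problem

$$\min_{\mathbf{w},b}\quad \frac12\mathbf{w}^T\mathbf{w}+\frac C2\sum_{i=1}^l\big(|\mathbf{w}^T\phi(\mathbf{x}_i)+b-y_i|-\epsilon\big)_+^2 .\tag{1.1}$$

Let $K_{ij}=\phi(\mathbf{x}_i)^T\phi(\mathbf{x}_j)$, and let $\tilde K$ be $K$ with $1/C$ added to its diagonal. With the two multipliers of each instance merged into $\beta_i=\alpha_i^*-\alpha_i$, the dual is

$$\min_{\boldsymbol\beta}\quad \frac12\boldsymbol\beta^T\tilde K\boldsymbol\beta-\mathbf{y}^T\boldsymbol\beta+\epsilon\|\boldsymbol\beta\|_1\qquad\text{subject to}\quad \mathbf{e}^T\boldsymbol\beta=0,\tag{1.2}$$

where $\mathbf e$ is the vector of ones. Its solution is unique. Following Chang and Lin, we call the sign vector of the solution its *face*. The face records the support vectors and the side of the tube on which each lies.

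Chang and Lin show that their bounds are piecewise differentiable by allowing every possible face, an exponential number. Experiments with related path algorithms suggest a linear number along one parameter (Hastie, Rosset, Tibshirani, and Zhu 2004; Gunter and Zhu 2007; Wang, Yeung, and Lochovsky 2008). In the worst case this fails for classification (Gärtner, Jaggi, and Maria 2012) and for the lasso (Mairal and Yu 2012). Li and Singer (2018) recover a polynomial bound for the lasso by perturbing the design matrix.

We leave the inputs and the kernel untouched and use only the noise that a regression model already has. For $k$ parameters, which may enter the kernel nonlinearly, the expected number of faces is

$$O\big((l\sqrt{1+C})^k\big).\tag{1.3}$$

The bound holds for every $l$ and needs no distribution or general position for the inputs. For each $k$, we give examples that attain it up to an arbitrarily small power of $C$.

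Section 2 reviews loo bounds and earlier counts. Section 3 establishes (1.3), and Section 4 applies it to parameter search. Lower bounds are in Section 5, and Section 6 concludes.

## 2 Loo Bounds and Solution Paths: a Review

### 2.1 Faces and the Span Bound

A feasible $\boldsymbol\beta$ solves (1.2) if and only if, for some $b$, the vector $\mathbf{u}=\tilde K\boldsymbol\beta+b\mathbf{e}$ satisfies

$$y_i-u_i=\epsilon\,\mathrm{sign}(\beta_i)\ \text{ if }\beta_i\ne0,\qquad |y_i-u_i|\le\epsilon\ \text{ if }\beta_i=0.\tag{2.1}$$

In particular, the solution is zero exactly when $\max_i y_i-\min_i y_i\le2\epsilon$.

Let $s\in\{-1,0,1\}^l$ be nonzero. We always write $F$ for its support. The system

$$G\begin{bmatrix}\boldsymbol\beta^s_F\\ b^s\end{bmatrix}=\begin{bmatrix}\mathbf{y}_F-\epsilon s_F\\0\end{bmatrix},\qquad G=\begin{bmatrix}\tilde K_{FF}&\mathbf{e}_F\\ \mathbf{e}_F^T&0\end{bmatrix},\tag{2.2}$$

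has a unique solution. Set $\beta^s_i=0$ outside $F$ and $\mathbf{u}^s=\tilde K\boldsymbol\beta^s+b^s\mathbf{e}$. These vectors are defined for all parameters, and they depend on the targets only through $\mathbf{y}_F$.

Choose vectors $\tilde\phi_i$ with $\tilde\phi_i^T\tilde\phi_j=\tilde K_{ij}$, and let $\tilde R$ be the radius of their smallest enclosing ball. Let $f^t$ be the function trained without instance $t$. Extending Vapnik and Chapelle (2000), Chang and Lin bound the loo error $\sum_t|f^t(\mathbf{x}_t)-y_t|$ by $4\tilde R^2\|\boldsymbol\beta\|_1+l\epsilon$. If deletions preserve the remaining support vectors, they also obtain the span bound

$$\sum_{t\in F}|\beta_t|S_t^2+l\epsilon,\qquad S_t^2=1/(G^{-1})_{tt}.\tag{2.3}$$

### 2.2 Earlier Counts

The closest result is that of Li and Singer (2018), in the smoothed analysis model of Spielman and Teng (2004). For a lasso with $n$ observations, $d\le n$ variables, and a Gaussian design perturbation of size $\sigma$, the path has $O(n^{1.1}(d/(\delta\sigma))^6)$ pieces with probability $1-\delta$. They divide the path into short intervals and delete the variables that change sign in one of them. For regression quantiles in fixed dimension, Portnoy (1991) obtains $O(l\log l)$ breakpoints in probability. Both results concern one parameter and a linear model.

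We also use small regions and deletion, and we borrow three other ideas:

- Revealing all random numbers but one is standard in smoothed analysis (e.g., Beier and Vöcking 2004).
- Counting cells by deleting and reinserting an object appears in the proof of the zone theorem by Edelsbrunner, Seidel, and Sharir (1993).
- Covers built from the perceptron (Novikoff 1962) were used by Zhang (2002).

## 3 Bounds on the Number of Faces

The inputs are fixed; if they are random, condition on them. The quantities $C$, $\epsilon$, and $K$ are functions of $\theta\in[0,1]^k$. The letter $c$ denotes positive absolute constants that may differ between occurrences.

**Assumption 1** *The function $\epsilon(\theta)$ is affine with values in $[1/\rho,M]$. The matrix $\tilde K(\theta)$ is twice continuously differentiable, and for some $\Gamma\ge1$,*

$$\pm\partial_j\tilde K\preceq\Gamma\tilde K,\qquad \pm\partial_i\partial_j\tilde K\preceq\Gamma^2\tilde K,\qquad i,j=1,\ldots,k.$$

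For example, $\Gamma=1$ if the parameters are $\epsilon$, $\ln C$, and the logarithms of the weights in a sum of kernels, with each logarithm confined to an interval of length one.

**Assumption 2** *The targets are independent. Each $y_t$ has an absolutely continuous density $p_t$ with $\int|p_t'/p_t|^3p_t\le\rho^3$.*

Gaussian, Laplace, logistic, and Student noise qualify. The means are arbitrary, and the noise may differ between instances. Define

$$\kappa=\max_{\theta,i}\sqrt{1+CK_{ii}},\qquad V=\Gamma M\kappa,\qquad \mathcal{E}=\{\|\mathbf{y}\|^2\le M^2l\}.$$

Then $\tilde R\sqrt C\le\kappa$ and $\rho V\ge\rho M\ge1$.

### 3.1 A Leave-one-out Recurrence

Fix a closed cube $B\subset[0,1]^k$ with center $\theta_0$ and side $h$, and suppose that

$$\delta\equiv kh\rho Vl\le1/100.\tag{3.1}$$

We study all subsamples $I\subset\{1,\ldots,l\}$ together. A nonzero sign vector $s$ with $F\subset I$ is *valid for $I$ at $\theta$* if $\boldsymbol\beta^s\neq\mathbf{0}$ and

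$$s_i\beta_i^s\ge0\quad(i\in F),\qquad |y_t-u_t^s|\le\epsilon\quad(t\in I\setminus F).\tag{3.2}$$

Let $\mathcal{S}_I$ consist of those $s$ that satisfy $\|\mathbf{y}_F\|^2\le M^2l$ and are valid for $I$ somewhere in $B$. On $\mathcal E$, every nonzero face occurring in $B$ belongs to $\mathcal{S}_{\{1,\ldots,l\}}$. Put

$$N^*=\max_I E|\mathcal{S}_I|\le 3^l .$$

As $\theta$ ranges over $B$, the two edges of the tube at $\mathbf{x}_t$ sweep the intervals

$$J_t^{s,\pm}=\{u_t^s(\theta)\pm\epsilon(\theta)\mid\theta\in B\}.$$

The first lemma charges all faces but one to a loo tube that meets the omitted target.

**Lemma 1** *For every $I$,*

$$(|\mathcal{S}_I|-1)_+\le2\sum_{t\in I}\ \sum_{s\in\mathcal{S}_{I\setminus\{t\}}}\Big(1\{y_t\in J_t^{s,+}\}+1\{y_t\in J_t^{s,-}\}\Big).$$

Appendix A gives the proof. In each term, both the family $\mathcal{S}_{I\setminus\{t\}}$ and the intervals are independent of $y_t$.

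### 3.2 Motion of the Tube

In the next two lemmas, $s$ is any nonzero sign vector with $\|\mathbf{y}_F\|^2\le M^2l$. Write $\mathbf{g}^j=\partial_j\mathbf{u}^s(\theta_0)$.

**Lemma 2**

1. *We have $|g_i^j|\le M$ for $i\in F$. With $\tilde\phi_i$ and $\tilde R$ taken at $\theta_0$, there are $\mathbf v$ and $b'$ such that $g_i^j=\mathbf{v}^T\tilde\phi_i+b'$ for all $i$ and $2\tilde R\|\mathbf{v}\|\le10V\sqrt l$.*
2. *Each $J_t^{s,\pm}$ has length at most $a_t^s\equiv h\sum_{j=1}^k(|g_t^j|+2V)$, and $\rho a_t^s\le13\delta/\sqrt l$.*

See Appendix B. Since $\epsilon\ge1/\rho$, the intervals $J_t^{s,-}$ and $J_t^{s,+}$ are separated by a gap of length at least $1/\rho$. For $t\notin F$, and conditionally on $\mathbf y_F$, define:

- $\pi_t^s$, the probability that $y_t$ is in this gap, and hence inside the tube throughout $B$;
- $\mu_t^s$, the probability that $y_t$ is below $J_t^{s,-}$ or above $J_t^{s,+}$, and hence outside the tube throughout $B$.

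**Lemma 3** *For $t\notin F$,*

$$P(y_t\in J_t^{s,\pm}\mid\mathbf{y}_F)\le8\rho a_t^s(\mu_t^s\pi_t^s)^{2/3}+32(\rho a_t^s)^3.$$

Appendix C contains the calculation.

Lemma 2 permits a single prediction to move at speed $\sqrt l$. Using this speed for every instance would give $l^{3k/2}$ faces. The main step is to show that the instances which matter move at constant speed on average.

**Lemma 4** *For every $I$,*

$$E\sum_{s\in\mathcal{S}_I}\ \sum_{t\in I\setminus F}\mu_t^s(\rho a_t^s)^{3/2}\le c\,\delta^{3/2}l^{-1/2}N^*.$$

The argument, given in Appendix D, runs as follows. Fast instances are separated from the support vectors by a large margin. They therefore lie in a halfspace that contains no support vector and belongs to a small family. Deleting the whole halfspace leaves the solution unchanged. All its targets must then lie in a tube computed without them, which is exponentially unlikely unless $\sum\mu_t^s$ over the halfspace is small.

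### 3.3 The Main Bound

In Lemma 1, condition on the targets other than $y_t$ and apply Lemma 3:

$$E(|\mathcal{S}_I|-1)_+\le4E\sum_{t\in I}\sum_{s\in\mathcal{S}_{I\setminus\{t\}}}\Big(8\rho a_t^s(\mu_t^s\pi_t^s)^{2/3}+32(\rho a_t^s)^3\Big).$$

The double sum has at most $lN^*$ terms in expectation. By Lemma 2, the cubic terms contribute at most $c\delta N^*$. By Hölder's inequality, the others contribute at most

$$32\,(lN^*)^{1/3}\Big(E\sum_{t\in I}\sum_{s\in\mathcal{S}_{I\setminus\{t\}}}\pi_t^s\,\mu_t^s(\rho a_t^s)^{3/2}\Big)^{2/3}.\tag{3.3}$$

Now reinsert instance $t$. If $s\in\mathcal{S}_{I\setminus\{t\}}$ and $y_t$ falls in the gap, then $s\in\mathcal{S}_I$. This has conditional probability $\pi_t^s$, so the expectation in (3.3) is at most the one in Lemma 4. Consequently, for an absolute constant $c_1\ge50$,

$$E(|\mathcal{S}_I|-1)_+\le c_1\delta N^*\qquad\text{for every }I.\tag{3.4}$$

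Maximizing over $I$ gives $N^*\le1+c_1\delta N^*$. As $N^*$ is finite,

$$N^*\le2\qquad\text{whenever }\delta\le1/(2c_1).\tag{3.5}$$

Let $N$ be the number of faces occurring on $[0,1]^k$. For $k=1$, a *breakpoint* is a parameter having no neighborhood on which the face is constant.

**Theorem 1** *Under Assumptions 1 and 2, for every set of inputs,*

$$E[N\,1_{\mathcal{E}}]\le\big(c\,k\,\rho M\,\Gamma\,\kappa\,l\big)^k.\tag{3.6}$$

*For $k=1$, the same bound holds for the number of breakpoints.*

*Proof.* Divide $[0,1]^k$ into $\lceil2c_1k\rho Vl\rceil^k$ equal cubes, apply (3.5) to each, and add one for the zero face.

For $k=1$, at most one breakpoint has $\boldsymbol\beta=\mathbf{0}$. Divide $[0,1]$ into equal closed intervals of length $h$. For small $h$, (3.4) and (3.5) bound the expected number of intervals that contain two nonzero faces, on $\mathcal E$, by $2c_1\rho Vl$. Any finite set of the remaining breakpoints produces at least as many such intervals once $h$ is small enough. Fatou's lemma completes the proof. □

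The indicator can be dropped from (3.6) for Gaussian noise of variance $\varsigma^2$. Take $\rho\ge2/\varsigma$ and $M\ge\max_i|Ey_i|+3\varsigma$. Then $P(\mathcal{E}^c)\le2^{l/2}e^{-9l/4}\le3^{-l}$, so $EN\le E[N1_{\mathcal E}]+1$.

## 4 Implementation Issues

Throughout this section, Assumption 2 holds, $K_{ii}\le1$, and $\epsilon\in[1/\rho,M]$. Expectations include the factor $1_{\mathcal E}$.

### 4.1 The Usual Parameters

Chang and Lin search over $(C,\sigma^2,\epsilon)$ with the RBF kernel $K_{ij}=e^{-\|\mathbf{x}_i-\mathbf{x}_j\|^2/(2\sigma^2)}$.

**Corollary 1**

1. *For fixed $C$ and any fixed kernel, the path in $\epsilon$ has at most $c\rho M\sqrt{1+C}\,l$ breakpoints in expectation.*
2. *For fixed $\epsilon$ and any fixed kernel, the whole path $0<C\le C_1$ has at most $c\rho M(\ln l+\sqrt{C_1})\,l$ breakpoints in expectation.*
3. *For the RBF kernel, let $\ln C$ and $\ln\sigma^2$ range over intervals of lengths $L_1$ and $L_2$, with $C\le C_1$. The expected number of faces over all $(C,\sigma^2,\epsilon)$ is at most*

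$$c(1+L_1)(1+L_2)\big(n+\ln(1+C_1l)\big)\big(\rho M\sqrt{1+C_1}\;l\big)^3.$$

Appendix E verifies Assumption 1 in these cases.

### 4.2 Differentiability

Differentiability almost everywhere does not say how far one can move before meeting a kink. Equation (3.4) does. For $\delta\le1/(2c_1)$, a fixed cube of side $\delta/(k\rho Vl)$ contains two nonzero faces with probability at most $2c_1\delta+P(\mathcal{E}^c)$. Outside this event, if the solution is nonzero on the cube, then $\boldsymbol\beta$ and the span bound are twice continuously differentiable on the whole cube.

### 4.3 Exact Minimization

Direct evaluation of (2.3) at one $\epsilon$ inverts $G$, which takes $O(l^3)$ operations. The same order suffices for all $\epsilon$. Like Chang and Lin, we consider only widths at which the problems involved have support vectors.

**Corollary 2** *Fix $C$ and the kernel. Given the solution at $\epsilon=1/\rho$, the infimum of (2.3) over $\epsilon$ can be computed in $O(\rho M\sqrt{1+C}\,l^3)$ expected arithmetic operations. Given the $l$ loo solutions at that width, the infimum of the exact loo error can be computed in $O(\rho M\sqrt{1+C}\,l^4)$ expected operations.*

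The procedure is ordinary path following, and Appendix F gives the details.

## 5 Tightness of the Bounds

### 5.1 Any Number of Parameters

**Theorem 2** *For every $\eta\in(0,1/2)$ there are positive constants $\rho,M,\Gamma,C_0,c_\eta$ with the following property. Fix $k\ge1$ and $C\ge C_0$. For all large $l$, there is a problem with Gaussian targets and $K_{ii}\le1$ that satisfies Assumptions 1 and 2 and for which, with probability tending to one, $\mathcal E$ holds and*

$$N\ge\big(c_\eta\,C^{1/2-\eta}\,l/k\big)^k.$$

*The kernel is linear, and the parameters are the logarithmic weights of $k$ features.*

Thus both exponents in (1.3) are optimal for every $k$. The construction in Appendix G repeatedly folds an interval, in the manner of Klee and Minty (1972). Each fold survives the noise, doubles the count, and multiplies the required cost by little more than four.

### 5.2 The RBF Kernel

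**Theorem 3** *There are one-dimensional inputs, Gaussian targets with bounded means and unit variance, and a fixed box of values of $(\ln(Cl),\ln\sigma^2,\ln\epsilon)$ on which the RBF kernel gives at least $cl^3$ faces. This holds with probability tending to one as $l\to\infty$ through multiples of three.*

Appendix H describes the example. On this box $Cl$ is bounded, so Corollary 1 gives the matching upper bound $O(l^3)$.

## 6 Conclusions

With noisy targets, L2-SVR has $O(l^k)$ expected faces over $k$ parameters, whatever the inputs are. This order is attained, and the dependence on $C$ has the optimal exponent. Exact path following is therefore a practical alternative to local search over the tube width.

Our proof uses the fact that every instance outside the system (2.2) has a zero coefficient. Bounded support vectors violate this, so the result does not cover L1-SVR. We also do not know the best logarithmic factor in part 3 of Corollary 1.

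## References

Beier, R. and B. Vöcking (2004). Random knapsack in expected polynomial time. *Journal of Computer and System Sciences 69*, 306–329.

Chang, M.-W. and C.-J. Lin (2005). Leave-one-out bounds for support vector regression model selection. *Neural Computation 17*, 1188–1222.

Edelsbrunner, H., R. Seidel, and M. Sharir (1993). On the zone theorem for hyperplane arrangements. *SIAM Journal on Computing 22*, 418–429.

Gärtner, B., M. Jaggi, and C. Maria (2012). An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry 3*, 168–195.

Gunter, L. and J. Zhu (2007). Efficient computation and model selection for the support vector regression. *Neural Computation 19*, 1633–1655.

Hastie, T., S. Rosset, R. Tibshirani, and J. Zhu (2004). The entire regularization path for the support vector machine. *Journal of Machine Learning Research 5*, 1391–1415.

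Klee, V. and G. J. Minty (1972). How good is the simplex algorithm? In *Inequalities III*, 159–175. Academic Press.

Li, Y. and Y. Singer (2018). The well tempered lasso. arXiv:1806.03190.

Mairal, J. and B. Yu (2012). Complexity analysis of the lasso regularization path. In *Proceedings of the International Conference on Machine Learning*.

Miranda, C. (1940). Un'osservazione su un teorema di Brouwer. *Bollettino dell'Unione Matematica Italiana 3*, 5–7.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 615–622.

Portnoy, S. (1991). Asymptotic behavior of the number of regression quantile breakpoints. *SIAM Journal on Scientific and Statistical Computing 12*, 867–883.

Spielman, D. A. and S.-H. Teng (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM 51*, 385–463.

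Vapnik, V. and O. Chapelle (2000). Bounds on error expectation for support vector machines. *Neural Computation 12*, 2013–2036.

Wang, G., D.-Y. Yeung, and F. H. Lochovsky (2008). A new solution path algorithm in support vector regression. *IEEE Transactions on Neural Networks 19*, 1753–1767.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research 2*, 527–550.

## A Proof of Lemma 1

Assume $\mathcal S_I\ne\emptyset$. The solution for $I$ is nonzero exactly on

$$B_I=\{\theta\in B\mid2\epsilon(\theta)<\max_{i\in I}y_i-\min_{i\in I}y_i\},$$

which is convex. For $s\in\mathcal{S}_I$, let $\Theta_s\subset B$ be the set where $s$ is valid. Conditions (3.2) imply (2.1) for $I$. Hence $\Theta_s$ is the part of $B_I$ where (3.2) holds, and it is nonempty and closed in $B_I$.

Suppose that all inequalities in (3.2) are strict throughout $\Theta_s$. Then $\Theta_s$ is also open in $B_I$, so $\Theta_s=B_I$ and $s$ is the face everywhere on $B_I$. At most one $s$ has this property.

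For every other $s$, the inequality of some index $t$ is tight at some $\theta\in\Theta_s$. Let $s'$ be $s$ with its $t$th entry set to zero. At $\theta$ we have $\beta_t^s=0$ and $\boldsymbol\beta^s\ne\mathbf{0}$. Thus $s'\ne0$, and $(\boldsymbol\beta^s,b^s)$ also solves (2.2) for $s'$. It follows that $s'\in\mathcal{S}_{I\setminus\{t\}}$ and $y_t=u_t^{s'}(\theta)\pm\epsilon(\theta)$.

Given $t$, $s'$, and this last sign, the entry $s_t$ is either zero or that sign. So each indicator is charged at most twice. □

## B Proof of Lemma 2

Write $\|\boldsymbol\gamma\|_*^2=\boldsymbol\gamma^T\tilde K\boldsymbol\gamma$, so that $\|\boldsymbol\gamma\|\le\sqrt C\|\boldsymbol\gamma\|_*$. Put $Y=M\sqrt{Cl}$ and omit the superscript $s$. At every $\theta$,

$$\|\boldsymbol\beta\|_*^2=\boldsymbol\beta_F^T(\mathbf{y}_F-\epsilon s_F)\le2Y\|\boldsymbol\beta\|_*,\qquad\text{so}\quad\|\boldsymbol\beta\|_*\le2Y.$$

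Let primes denote derivatives along a direction of unit 1-norm. By Assumption 1, $|\epsilon'|\le M$ and $\epsilon''=0$. Moreover, $\tilde K^{-1}\tilde K'$ and $\tilde K^{-1}\tilde K''$ have operator norms at most $\Gamma$ and $\Gamma^2$ with respect to $\|\cdot\|_*$. Both $\boldsymbol\beta'$ and $\boldsymbol\beta''$ vanish outside $F$ and sum to zero.

Differentiating once gives

$$\mathbf{u}'=\tilde K\boldsymbol\gamma+b'\mathbf{e},\qquad\boldsymbol\gamma=\tilde K^{-1}\tilde K'\boldsymbol\beta+\boldsymbol\beta',\qquad\mathbf{u}'_F=-\epsilon's_F.$$

Taking the inner product with $\boldsymbol\beta'$,

$$\|\boldsymbol\beta'\|_*^2=-\epsilon's^T\boldsymbol\beta'-(\boldsymbol\beta')^T\tilde K'\boldsymbol\beta\le(Y+2\Gamma Y)\|\boldsymbol\beta'\|_*.$$

Hence $\|\boldsymbol\beta'\|_*\le3\Gamma Y$ and $\|\boldsymbol\gamma\|_*\le5\Gamma Y$. Part 1 follows with $\mathbf{v}=\sum_i\gamma_i\tilde\phi_i$. Comparing $t$ with an index in $F$ also gives

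$$|g_t^j|\le M+10V\sqrt l.\tag{B.1}$$

Differentiating twice gives $\mathbf{u}''=\tilde K(\mathbf{r}+\boldsymbol\beta'')+b''\mathbf{e}$, where

$$\mathbf{r}=\tilde K^{-1}(\tilde K''\boldsymbol\beta+2\tilde K'\boldsymbol\beta'),\qquad\|\mathbf{r}\|_*\le8\Gamma^2Y.$$

Since $\mathbf{u}''_F=\mathbf{0}$, the vectors $\mathbf{r}+\boldsymbol\beta''$ and $\boldsymbol\beta''$ are orthogonal in the inner product of $\tilde K$. Thus $\|\mathbf{r}+\boldsymbol\beta''\|_*\le\|\mathbf{r}\|_*$. Comparison with an index in $F$ yields $|u_t''|\le16\Gamma V\sqrt l$.

On $B$ we have $\|\theta-\theta_0\|_\infty\le h/2$. Taylor's theorem bounds the length of $J_t^{s,\pm}$ by

$$h\sum_j|g_t^j|+khM+4(kh)^2\Gamma V\sqrt l.$$

Because $M\le V$ and $kh\Gamma\sqrt l\le\delta\le1/4$, this is at most $a_t^s$. Finally, (B.1) gives $a_t^s\le13khV\sqrt l=13\delta/(\rho\sqrt l)$. □

## C Proof of Lemma 3

Omit the indices $s$ and $t$. By Hölder's inequality and Assumption 2,

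$$\int_A|p'|\le\rho\,P(y\in A)^{2/3}\tag{C.1}$$

for every interval $A$. In particular, $p$ vanishes at infinity and $p\le\rho$. Each of $J^\pm$ therefore has probability at most $\rho a\le0.13$. So $\mu+\pi\ge1/2$, which implies

$$m\equiv\min(\mu,\pi)\le4\mu\pi.$$

Let $q=P(y\in J^+)$ and $z\in J^+$. Applying (C.1) to $[z,\infty)$ gives $p(z)\le\rho(\mu+q)^{2/3}$. The gap has length at least $1/\rho$, so $p\le\rho\pi$ at some point of it. Applying (C.1) between that point and $z$ gives $p(z)\le2\rho(\pi+q)^{2/3}$. Integration over $J^+$ now shows that

$$q\le2\rho a(m+q)^{2/3}.$$

If $q\le m$, then $q\le2\rho a(8\mu\pi)^{2/3}=8\rho a(\mu\pi)^{2/3}$. Otherwise $q\le2\rho a(2q)^{2/3}$, so $q\le32(\rho a)^3$. The interval $J^-$ is symmetric. □

## D Proof of Lemma 4

All feature vectors are taken at $\theta_0$.

### D.1 A Small Family of Halfspaces

For $1\le d\le l$, let $\mathcal{H}_d$ consist of the sets

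$$\{t\mid\mathbf{z}^T\tilde\phi_t>\mathbf{z}^T\tilde\phi_i\},$$

where $1\le i\le l$ and $\mathbf{z}$ is a sum of $d$ differences $\tilde\phi_a-\tilde\phi_b$. Repeated and zero differences are allowed. This family does not depend on $\mathbf{y}$. Put $T_d=(2el/d)^d\ge2el$. Then

$$|\mathcal{H}_d|\le l\binom{l+d-1}{d}^2\le T_d^3.$$

Fix $s\in\mathcal S_I$, let $\mathbf{g}$ be one of the vectors $\pm\mathbf{g}^j$, and set

$$\tau_d=10V\sqrt{l/d},\qquad A_d=\{t\mid g_t>M+\tau_d\}.$$

We claim that

$$A_d\subset H\ \text{ and }\ H\cap F=\emptyset\qquad\text{for some }H\in\mathcal{H}_d.\tag{D.1}$$

By Lemma 2, each difference $\Delta=\tilde\phi_t-\tilde\phi_i$ with $t\in A_d$ and $i\in F$ satisfies $\mathbf{v}^T\Delta>\tau_d$ and $\|\Delta\|\le2\tilde R$. Start from $\mathbf{z}=\mathbf{0}$, and add such a difference whenever $\mathbf{z}^T\Delta\le0$. After $r$ additions, $\mathbf{v}^T\mathbf{z}\ge r\tau_d$ and $\|\mathbf{z}\|^2\le4\tilde R^2r$. Therefore

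$$r\le(2\tilde R\|\mathbf{v}\|/\tau_d)^2\le d.$$

At termination, $\mathbf{z}^T\Delta>0$ for all these differences. Choosing $i\in F$ to maximize $\mathbf{z}^T\tilde\phi_i$ proves (D.1).

### D.2 Deleting a Halfspace

Call $s\in\mathcal{S}_I$ *exceptional* if, for some $d$ and some $H\in\mathcal{H}_d$,

$$H\cap F=\emptyset\qquad\text{and}\qquad\sum_{t\in H\cap I}\mu_t^s>5\ln T_d.\tag{D.2}$$

Fix $d$ and $H$, and condition on the targets outside $H$. This determines $\mathcal{S}_{I\setminus H}$ and the numbers $\mu_t^s$ of its members.

Any $s\in\mathcal{S}_I$ with $H\cap F=\emptyset$ belongs to $\mathcal{S}_{I\setminus H}$. In addition, each $y_t$ with $t\in H\cap I$ must lie in the tube of $s$ somewhere in $B$. For a given $s\in\mathcal{S}_{I\setminus H}$ satisfying (D.2), independence bounds the conditional probability of this by

$$\prod_{t\in H\cap I}(1-\mu_t^s)\le T_d^{-5}.$$

Summing over $s$, $H$, and $d$, the expected number of exceptional vectors is at most

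$$\sum_{d=1}^lT_d^{-2}N^*\le N^*/l.$$

By Lemma 2, each contributes at most $l(13\delta/\sqrt l)^{3/2}$ to the sum in Lemma 4. Their expected total is thus at most $c\delta^{3/2}l^{-3/4}N^*$.

### D.3 The Remaining Sign Vectors

If $s$ is not exceptional, (D.1) gives $\sum_{t\in A_d\cap I}\mu_t^s\le5d\ln(2el/d)$ for every $d$. By (B.1), $A_1$ is empty, so

$$(g_t-M)_+^{3/2}\le\tau_l^{3/2}+\sum_{d=2}^l\big(\tau_{d-1}^{3/2}-\tau_d^{3/2}\big)1\{t\in A_d\}.$$

Since $\tau_{d-1}^{3/2}-\tau_d^{3/2}\le cV^{3/2}l^{3/4}d^{-7/4}$,

$$\sum_{t\in I\setminus F}\mu_t^s(g_t-M)_+^{3/2}\le cV^{3/2}\Big(l+l^{3/4}\sum_{d=2}^ld^{-3/4}\ln\frac{2el}d\Big)\le cV^{3/2}l.$$

The last step uses $\int_0^1x^{-3/4}\ln(2e/x)\,dx<\infty$.

Apply this to $\mathbf{g}^j$ and $-\mathbf{g}^j$. With $M\le V$ and Jensen's inequality,

$$\sum_{t\in I\setminus F}\mu_t^s(\rho a_t^s)^{3/2}\le\frac{(\rho kh)^{3/2}}k\sum_{j=1}^k\sum_{t\in I\setminus F}\mu_t^s(|g_t^j|+2V)^{3/2}\le c(\rho khV)^{3/2}l.$$

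The right side equals $c\delta^{3/2}l^{-1/2}$. There are at most $N^*$ such vectors in expectation, so the lemma follows. □

## E Proof of Corollary 1

Part 1 is Theorem 1 with $\Gamma=1$.

For part 2, scaling $\tilde K$ by a positive number does not change the face. The range $C\le1/l$ is therefore covered by cost one and kernel $\theta K/l$, $0\le\theta\le1$. Here $\Gamma=1$ and $\kappa\le\sqrt2$, because the eigenvalues of $K$ are at most $l$. Divide the rest into intervals of length at most one in $\ln C$. Each has $\Gamma=1$, and their values of $\kappa$ sum to at most $c(\ln l+\sqrt{C_1})$.

For part 3, let $\boldsymbol\omega\in R^n$ have independent $N(0,\sigma^{-2})$ entries. For any $\boldsymbol\gamma$,

$$\boldsymbol\gamma^TK\boldsymbol\gamma=EW,\qquad W=\Big|\sum_t\gamma_te^{\mathrm{i}\boldsymbol\omega^T\mathbf{x}_t}\Big|^2\le l\|\boldsymbol\gamma\|^2.$$

Put $Z=\sigma^2\|\boldsymbol\omega\|^2/2$ and $A=2n+4\ln(9(1+C_1l))$. Differentiating the density of $\boldsymbol\omega$ once or twice in $\ln\sigma^2$ multiplies it by $n/2-Z$ or by $(n/2-Z)^2-Z$. In absolute value, these factors are at most $A$ and $A^2$ when $Z\le A$, and at most $Z^2$ otherwise. From $Z^2\le9e^{Z/4}$ and $Ee^{Z/2}=2^{n/2}$,

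$$E[Z^21\{Z>A\}]\le9\cdot2^{n/2}e^{-A/4}\le1/(1+C_1l).$$

Hence, for the derivatives of orders $r=1,2$,

$$|\boldsymbol\gamma^T(\partial^rK)\boldsymbol\gamma|\le A^r\boldsymbol\gamma^TK\boldsymbol\gamma+\|\boldsymbol\gamma\|^2/C\le A^r\boldsymbol\gamma^T\tilde K\boldsymbol\gamma.$$

The mixed derivative in $\ln C$ and $\ln\sigma^2$ vanishes. Divide the region into boxes whose sides are at most $1$ in $\ln C$ and $1/A$ in $\ln\sigma^2$. After rescaling to $[0,1]^3$, each has $\Gamma=1$. Summing (3.6) over these boxes gives the result. □

## F Proof of Corollary 2

Both $\boldsymbol\beta^s$ and $\mathbf{u}^s$ are affine in $\epsilon$, so each $s$ is valid on an interval.

Almost surely, no nonzero solution has two indices $t\ne t'$ with zero coefficients on the edge of the tube. Indeed, if its face is $s$, then $(y_t,y_{t'})$ would lie on one of four lines determined by $\mathbf{y}_F$. Thus exactly two sign vectors are valid at a breakpoint with $\boldsymbol\beta\ne\mathbf0$, and they differ only in the tight index. When one ceases to be valid, the other takes over.

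Invert $G$ once in $O(l^3)$ operations. On each interval, forming the affine functions and finding the next tight index takes $O(l^2)$ operations. Updating $G^{-1}$ when one row and column are inserted or removed has the same cost. The function (2.3) is affine on each interval, so its infimum is the least of its one-sided endpoint values. The total is $O(l^3+l^2N)$, and Theorem 1 bounds its expectation.

For the loo error, follow all $l$ loo paths. Theorem 1 applies to each with $\sqrt2M$ in place of $M$. On each interval of the $t$th path, $|f^t(\mathbf{x}_t)-y_t|$ has at most two affine pieces. Merging the $l$ ordered lists and scanning their sum costs $O(\log l)$ per piece. □

## G Proof of Theorem 2

### G.1 Construction

Choose $\lambda\in(0,1]$ so small that $a=1+\lambda$ and $\Omega=4a^2$ satisfy $\ln2/\ln\Omega\ge1/2-\eta/2$. Set

$$A=2+2/\lambda,\quad Q=4A/\lambda,\quad\varsigma=1/(4Q),\quad\epsilon=4,\quad\Gamma=\ln(4Q),\quad C_0=Q\Omega.$$

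Note that $A/a=A-2$. Let $m\ge1$ be the largest integer with $Q\Omega^m\le C$, and put

$$\omega_i=\Omega^{m-i},\qquad q=\Big\lfloor\frac{\lambda l}{100k(m+1)}\Big\rfloor.$$

There are $k$ groups. Each has variables $z_i=A+\zeta_i$, $0\le i\le m$, and $2m+2$ blocks of $q$ instances. We omit the group index. A block has a linear form $\ell(\mathbf z)$, a cost $C_t\in[2,C]$, and a target mean, as listed below. The last column is $r=Ey_t-\epsilon-\ell(\mathbf{z})-b$.

| Block | $\ell(\mathbf z)$ | $C_t$ | $Ey_t-\epsilon$ | $r$ |
|---|---|---|---|---|
| driver | $z_0$ | $Q\omega_0$ | $A+2$ | $2-\zeta_0-b$ |
| $(i,\pm)$, $1\le i\le m$ | $z_i\mp2az_{i-1}$ | $Q\omega_i$ | $A\mp2aA-a$ | $\pm2a\zeta_{i-1}-a-\zeta_i-b$ |
| counter | $z_m$ | $2$ | $A$ | $-\zeta_m-b$ |

An instance with form $\sum_i\ell_iz_i$ has entries $\ell_i/\sqrt{q\omega_i}$ in $m+1$ features reserved for its group. It also has the entry $\sqrt{1/C_t-1/C}$ in a feature of its own. The kernel is linear, with weight $e^{-\Gamma\theta_j}$ on feature $0$ of group $j$.

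The blocks use at most $\lambda l/50$ instances. The remaining $l_0\ge l/2$ instances are *anchors*. They have input zero, $\ell=0$, $C_t=C$, and means alternating between $\epsilon+1$ and $-\epsilon-1$. Every target has independent noise $\nu_t\sim N(0,\varsigma^2)$.

For $q\ge34$, we have $K_{tt}\le17/q+1/2\le1$. Assumptions 1 and 2 hold with $\rho=2/\varsigma$ and $M=10A$. With probability tending to one, $\mathcal{E}$ holds together with the following events:

- The mean of $|\nu_t|$ is at most $\varsigma$ in every block and among the anchors.
- Every block $(i,+)$ has a noise value in $(0,\lambda/2)$.
- Every counter has at least $q/2$ distinct noise values in $(-1/2,1/2)$.

We assume these events from now on.

### G.2 Optimality Equations

Let $\psi(x)=\mathrm{sign}(x)(|x|-\epsilon)_+$. For $|\zeta_i|\le1$ and $|b|\le\lambda/2$, define

$$\beta_t=C_t\,\psi(y_t-\ell(\mathbf{z})-b).$$

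In every block, $-8\le r\le7/2$, so $\psi(\epsilon+r)=r_+$. Because $\psi$ is 1-Lipschitz, the block average $\bar\beta$ satisfies

$$|\bar\beta-C_tr_+|\le C_t\varsigma.\tag{G.1}$$

For block $(i,\pm)$ this error is $\omega_i/4$. Put $P_0=\bar\beta_{\rm driver}$ and $D_m=\bar\beta_{\rm counter}$, and for $1\le i\le m$ put

$$P_i=\bar\beta_{i,+}+\bar\beta_{i,-},\qquad D_{i-1}=2a(\bar\beta_{i,-}-\bar\beta_{i,+}).$$

Suppose that $\sum_t\beta_t=0$ and that, in every group $j$,

$$\omega_iz_i=P_i+D_i\quad(1\le i\le m),\qquad e^{\Gamma\theta_j}\omega_0z_0=P_0+D_0.\tag{G.2}$$

Then $(\tilde K\boldsymbol\beta)_t=\ell(\mathbf{z})+\beta_t/C_t$ for all $t$. Hence (2.1) holds, and $\boldsymbol\beta$ is optimal at $\theta$.

### G.3 Prescribing the Face

In each group, choose signs $\chi_1,\ldots,\chi_m\in\{-1,1\}$ and a number $\tau\in[-1/2,1/2]$. Set $\zeta_m=\tau-b$. The unknowns are $b\in[-\lambda/2,\lambda/2]$ and the numbers $\zeta_{i-1}$, each between $0$ and $\chi_i$.

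We use the Poincaré–Miranda theorem (Miranda 1940). It states that a continuous map from a box in $R^d$ to $R^d$ has a zero if, for every $i$, its $i$th component has opposite signs on the two facets perpendicular to coordinate $i$.

Let $\hat D_i$ be $D_i$ clipped to $[-(A-2)\omega_i,(A-2)\omega_i]$. To $\zeta_{i-1}$ assign the function $P_i-(\omega_iz_i-\hat D_i)$. The term in parentheses lies in $[\omega_i,(2A-1)\omega_i]$.

- If $\zeta_{i-1}=0$, both blocks $(i,\pm)$ have $r\le-\lambda/2$. Then $P_i\le\omega_i/2$, and the function is negative.
- If $\zeta_{i-1}=\chi_i$, one block has $r\ge\lambda/2$. Then $P_i\ge(2A-1/2)\omega_i$, and the function is positive.

To $b$ assign $\sum_t\beta_t$. The anchors contribute $-Cl_0b$, with an error of at most $C(1+l_0\varsigma)$. At $b=\pm\lambda/2$ and for large $l$, their contribution has the sign of $-b$ and magnitude at least $C\lambda l/8$. By (G.1), all other instances contribute at most $4C\lambda l/50$ in magnitude. So this function also changes sign, and a common zero exists.

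At this zero, $\omega_i\le P_i\le(2A-1)\omega_i$ for $i\ge1$. Since $\bar\beta_{i,\pm}\ge-\omega_i/4$,

$$|D_{i-1}|\le2a(P_i+\omega_i/2)\le4aA\omega_i=(A-2)\omega_{i-1}.$$

Also $|D_m|\le2(1/2+\varsigma)\le A-2$. Thus the clipping is inactive, and the first equations of (G.2) hold.

The driver has $1/2\le r\le7/2$, which gives $A+1\le(P_0+D_0)/\omega_0\le4Q$. As $1\le z_0\le A+1$, the last equation of (G.2) determines some $\theta_j\in[0,1]$. We have therefore constructed the optimal solution at a parameter in the cube.

### G.4 Counting

In any block, $\beta_t>0$ exactly when $\nu_t+r>0$. Block $(i,-\chi_i)$ has $r\le-\lambda/2$. Since $P_i\ge\omega_i$, block $(i,\chi_i)$ has $r>0$. An instance of $(i,+)$ with noise in $(0,\lambda/2)$ thus has a positive coefficient exactly when $\chi_i=1$. So the face determines every $\chi_i$.

In a counter, $\beta_t>0$ exactly when $\nu_t>\tau$, which gives at least $q/2$ patterns. The choices in different groups are unrestricted, so

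$$N\ge(2^{m-1}q)^k.$$

Finally, $2^m\ge(C/C_0)^{1/2-\eta/2}$ and $m\le\ln C$. The factor $m+1$ in $q$ is absorbed by $C^{\eta/2}$, up to a constant depending on $\eta$. □

## H Proof of Theorem 3

Repeat each of the inputs $-1,0,1$ exactly $q=l/3$ times. Give them means $\mathbf{m}=(1,0,-1)+(1,-2,1)$ and standard Gaussian noise. Write $\hat C=Cq$ and $r=e^{-1/(2\sigma^2)}$.

After centering, the $3\times3$ kernel matrix has eigenvectors $(1,0,-1)$ and $(1,-2,1)$, with eigenvalues $\lambda_1=1-r^4$ and $\lambda_2=(3-4r+r^4)/3$. Ridge regression on the three means, with an offset and cost $\hat C$, has fitted values

$$\mathbf{z}^0=\frac{\hat C\lambda_1}{1+\hat C\lambda_1}(1,0,-1)+\frac{\hat C\lambda_2}{1+\hat C\lambda_2}(1,-2,1).$$

The ratio $\lambda_2/\lambda_1$ is not constant. Hence $\Phi:(\ln\hat C,\ln\sigma^2)\mapsto(z_1^0,z_2^0)$ has a nonsingular Jacobian somewhere. It has a continuous local inverse on a closed disk, with center $\mathbf{p}$ and radius $2d$, say.

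Let $\epsilon\in[d/4,d/2]$, let $\mathbf{z}$ be the three SVR fitted values, and let $\bar{\mathbf{y}}$ be the three sample means. With probability tending to one, $\|\bar{\mathbf{y}}-\mathbf{m}\|\le d/10$ and the targets have range greater than $d$. Then $\boldsymbol\beta\neq\mathbf 0$, and $\mathbf{z}$ is unique and continuous in the parameters.

The coefficients at the $i$th input sum to $\hat C(\bar y_i+e_i-z_i)$ with $|e_i|\le\epsilon$. So $\mathbf{z}$ is the ridge fit to the values $\bar y_i+e_i$. Ridge fitting is nonexpansive, and therefore

$$\|\mathbf{z}-\mathbf{z}^0\|\le\sqrt3\,\epsilon+d/10\le d.$$

Fix $\epsilon$, and let $\Psi$ map $(\ln\hat C,\ln\sigma^2)$ to $(z_1,z_2)$. If $\|\mathbf{p}'-\mathbf{p}\|\le d$, the map

$$\mathbf{v}\mapsto\mathbf{p}'+\mathbf{v}-\Psi(\Phi^{-1}(\mathbf{v}))$$

sends the disk of radius $2d$ into itself. By Brouwer's theorem, $\Psi$ attains $\mathbf{p}'$.

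As $\epsilon$ also varies, the thresholds $(z_1-\epsilon,\ z_1+\epsilon,\ z_2+\epsilon)$ therefore cover a fixed box with nonempty interior. The face determines how many targets of the first input lie below the first threshold and how many lie above the second. It also determines how many targets of the second input lie above the third.

By the law of large numbers, with probability tending to one each count takes at least $cl$ values along its side of the box. All combinations occur, so there are at least $cl^3$ faces. □
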